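\documentclass{amsart}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{open}{Open Problem}

\newcommand{\PP}{\mathcal{P}}
\newcommand{\N}{\mathcal{N}}

\title{Sequential 2-coloring on paths, last move first}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Beaulieu, Burke and Duch\^ene showed that the winner of \textsc{Sequential
2-coloring} on a path with $n$ vertices can be found in time $O(n)$. We give
a short, self-contained proof with a single reduction rule: once the edges
are suitably labeled, the last move of the game is eliminated by contracting
one edge. The same rule handles cycles and games in progress. We also shorten
their proof that the first player wins \textsc{Weak 2-coloring} on an
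uncolored odd cycle.
\end{abstract}

\maketitle

\section{Introduction and Background}

This note concerns a coloring game of Bodlaender \cite{Bod} in which the
order of the vertices is fixed in advance, so that the players choose only
the colors.

\begin{definition}
\textsc{Sequential 2-coloring} is played on a graph $G=(V,E)$ with a
bijection $f:\{1,\ldots,n\}\to V$, the \emph{sequential function}. Two
players move alternately. Turn $i$ consists of giving $f(i)$ one of two
colors, different from the colors of its painted neighbors. A player who has
no move loses.
\end{definition}

As reported in \cite{BBD}, Bodlaender solved this game in time
$O(n+e\,\alpha(e,n))$ on graphs with $e$ edges, where $\alpha$ is the inverse
Ackermann function. Beaulieu, Burke and Duch\^ene improved the bound to
$O(n)$ on paths \cite[Theorem 22]{BBD}. Their paper covers six rulesets. We
regard this as its main theorem, since it is the one result singled out in
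their introduction.

Their proof follows the game forward in time. It divides the vertices into
three types (source, constrained and closed), suppresses the constrained
ones, sorts the closed ones, and cancels each closed vertex against a source
until it meets a pair with different owners. Correctness is explained on an
example with eleven vertices. To argue this way in general, one has to track
how deletions alter the constraints between the remaining colors, and to
justify fixing a choice because of a threat that arises many turns later.

We work backward instead, and only ever analyze the last move of a game,
to which there is no reply. The three types, the suppression and the sorting
all disappear. One rule is applied to each vertex in turn, and it is proved
by comparing two numbers.

The test of whether two turns belong to the same player comes from
\cite{BBD}. Our other ingredients are classical: backward induction,
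elimination of a variable by substitution, and contraction of the lightest
edge at a vertex, as in Bor\r{u}vka's spanning tree algorithm \cite{Bor}. We
also note that the pairs formed in \cite{BBD} are those of the ``elder rule''
of persistent homology, which Glisse \cite{Gli} computes in linear time on
paths and cycles. Our proofs use no result from these papers.

Section \ref{sequential} proves the main theorem. Two other results in
\cite{BBD} are called theorems. Section \ref{weak} shortens the proof of the
one on weak colorings. The one on 2-distance colorings is already a direct
mirror argument, and we leave it as it is.

\subsection{Combinatorial Game Theory Basics}

Our games are finite and have no draws, so exactly one player has a winning
strategy. We call that player the \emph{winner}. A position is in $\N$ if the
winner is the player about to move, and in $\PP$ otherwise \cite{Win}. The
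first player \emph{owns} the odd integers and the second player owns the even
ones, so turn $i$ is played by the owner of $i$. As usual, array accesses and
operations on $O(\log n)$-bit integers take constant time.

\section{Sequential Colorings}
\label{sequential}

We name each vertex by its turn, writing $i$ for $f(i)$. The induction takes
place in the following family of games, in which every move is legal and the
loser is declared at the end.

\begin{definition}
Let $H$ be a path whose vertices are $1,\ldots,m$ in any order and whose
edges have integer labels, and let $T$ be an integer. In the game $D(H,T)$,
for $i=1,\ldots,m$, the owner of $i$ gives vertex $i$ either of two colors.
An edge is \emph{cut} if its ends receive different colors. The \emph{score}
is the least of $T$ and the labels of the cut edges. The owner of the score
loses.
\end{definition}

\begin{prop}
\label{translate}
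Let $P$ be a path with $n$ vertices, and label each edge $ij$ by $\max(i,j)$.
Then \textsc{Sequential 2-coloring} on $P$ has the same winner as $D(P,n+1)$.
\end{prop}

\begin{proof}
Exchange the names of the two colors at every second vertex along $P$. The
legal moves of \textsc{Sequential 2-coloring} are now those that cut no edge.
In $D(P,n+1)$, the edge $ij$ can become cut only on turn $\max(i,j)$. So the
loser there is the first player to cut an edge, or the owner of $n+1$ if
nobody does. The winner of \textsc{Sequential 2-coloring} therefore wins
$D(P,n+1)$ by keeping the same strategy, and playing arbitrarily once the
opponent has cut an edge.
\end{proof}

\begin{prop}
\label{contract}
Let $m\geq 2$. Among the edges of $H$ at the last-played vertex $m$, let $um$
have the least label, $\ell$. Let $H'$ be the path obtained by contracting
$um$ into $u$, all other edges keeping their labels, and let
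\[
T'=\begin{cases}
T & \text{if } \ell\equiv m \pmod 2,\\
\min(T,\ell) & \text{otherwise.}
\end{cases}
\]
For every coloring of $1,\ldots,m-1$, the resulting positions of $D(H,T)$ and
$D(H',T')$ have the same winner. Hence so do the two games.
\end{prop}

\begin{proof}
Let $s$ be the score of the given coloring in $D(H',T)$. If $m$ receives the
color of $u$, the score in $D(H,T)$ is $s$. Switching the color of $m$ cuts
$um$ and affects no edge with label less than $\ell$, so it makes the score
$\min(s,\ell)$. The last player thus chooses between
\[
s \qquad\text{and}\qquad \min(s,\ell).
\]
If these differ, the second is $\ell$. So the first choice is optimal if the
last player owns $\ell$, and the second is optimal otherwise. In both cases
the chosen number is the score in $D(H',T')$.
\end{proof}

\begin{theorem}[{\cite[Theorem 22]{BBD}}]
\label{main}
For any path with $n$ vertices and any sequential function, the outcome class
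of the starting position of \textsc{Sequential 2-coloring} can be computed in
time $O(n)$.
\end{theorem}

\begin{proof}
Build the game of Proposition \ref{translate}, storing the labeled path as a
doubly linked list in an array indexed by turn. Apply Proposition
\ref{contract} for $m=n,n-1,\ldots,2$. Each step examines at most two edges,
updates $T$ and unlinks one vertex, which takes constant time. At the end no
edge is left, so the score is the final value of $T$. The position is in
$\PP$ if this value is odd, and in $\N$ if it is even.
\end{proof}

For example, take the path whose vertices read $1,6,4,7,2,3,5$ from left to
right. Its edge labels are $6,6,7,7,3,5$, and initially $T=8$. The steps are
as follows.
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
$m$    & 7 & 6 & 5 & 4 & 3 & 2 \\ \hline
$\ell$ & 7 & 6 & 5 & 6 & 3 & 7 \\ \hline
$T'$   & 8 & 8 & 8 & 8 & 8 & 7 \\ \hline
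\end{tabular}
\end{center}
The final value is $7$, so the position is in $\PP$.

A linear bound for cycles is also announced in \cite{BBD}. It follows from
the same rule, as does the case of a game already under way.

\begin{corollary}
\label{cycles}
On a path or a cycle with $n$ vertices, the outcome class of any position
reached in \textsc{Sequential 2-coloring} can be computed in time $O(n)$.
\end{corollary}

\begin{proof}
Suppose that $j\geq1$ legal moves have been made on a path. After the
exchange of color names no edge is cut, so the proof of Proposition
\ref{translate} applies from this position. Apply Proposition \ref{contract}
for $m=n,\ldots,j+1$. The remaining path is fully colored, and one scan finds
its score, whose owner loses.

On a cycle, we may assume that vertex $n$ is still unpainted. The other
vertices form a path $P$. If $P$ gets properly colored, its ends agree
exactly when $n$ is even. The first turn without a move is then $n+1$ for
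even $n$, and $n$ for odd $n$. Use this number as the initial value of $T$,
and proceed on $P$ as before.
\end{proof}

\begin{open}
Propositions \ref{translate} and \ref{contract} hold for trees, with the same
proofs. However, contractions can create vertices of large degree, so finding
the least label is no longer immediate. Is there an equally simple
linear-time implementation on trees?
\end{open}

\section{Weak Colorings}
\label{weak}

This section is independent of the previous one.

\begin{definition}
In \textsc{Weak 2-coloring}, a move gives any unpainted vertex one of two
colors. After each move, both ends of every monochromatic edge must have a
neighbor of the other color. A player who has no move loses.
\end{definition}

The local observation in the next proof is taken from \cite{BBD}. Applying it
in one direction around the cycle replaces the two-sided induction and the
final case distinction made there.

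\begin{theorem}[{\cite[Theorem 14]{BBD}}]
Every play of \textsc{Weak 2-coloring} on an odd cycle paints all the
vertices. In particular, the starting position is in $\N$.
\end{theorem}

\begin{proof}
Suppose that $v$ is unpainted when play ends, and let $u,w$ be the next two
vertices clockwise. Both colors occur next to $v$, since a missing color
could be played on $v$. In particular $u$ is painted. If $w$ were painted,
its color would differ from that of $u$, because $u$ has no other painted
neighbor. Giving $v$ the color of $u$ would then be legal. Hence $w$ is
unpainted.

The set of unpainted vertices is thus closed under moving two steps
clockwise. On an odd cycle such steps lead from $v$ to $u$, a contradiction.
\end{proof}

\section{Conclusions}

The linear-time solution of \textsc{Sequential 2-coloring} on paths and
cycles rests on one fact. When each edge is labeled by the turn on which its
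constraint is tested, the last player chooses between the scores $s$ and
$\min(s,\ell)$. The parity of $\ell$ identifies an optimal choice, whatever
colors were played before, and making that choice leaves a game of the same
kind with one vertex fewer.

\end{document}
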